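\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\deltalow}{\delta_{\mathrm{low}}}
\newcommand{\cinner}{c_{\mathrm{inner}}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\halmos}{\hfill$\Box$}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newenvironment{pro}{\noindent\textit{Proof:}}{\halmos\\}

\title{Sharp complexity bounds for a safeguarded \\ Augmented Lagrangian algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Birgin and Mart\'{\i}nez proved that the safeguarded Augmented
Lagrangian algorithm Algencan finds an approximate KKT point, or an
approximate infeasible stationary point, in a number of outer
iterations bounded by a product of two logarithms of the tolerances.
We determine when this product can be replaced with a sum. For the
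unmodified penalty rule, it can when the subproblems are solved
globally, without convexity or constraint qualifications. The
constant then depends on the number of constraints, and this
dependence is unavoidable. Warm-started monotone solvers give an
intermediate bound, and arbitrary local solvers attain the product.
With one additional scalar test, the sum is valid for every solver
and both logarithmic factors disappear from the evaluation bound. For
a fixed number of constraints, all the iteration bounds are matched
by examples.
\end{abstract}

\section{Introduction}

The Augmented Lagrangian method of Hestenes~\cite{hestenes},
Powell~\cite{powell}, and Rockafellar~\cite{rocka74} reduces a
constrained problem to a sequence of penalized subproblems. In
Algencan~\cite{abms,bmbook}, the multiplier estimates are confined to
a box, and the penalty parameter grows only when a measure of
infeasibility and complementarity fails to contract between two
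consecutive iterations. This test allows the penalty parameter to
remain moderate. However, it has no memory: one bad iteration may undo
the progress of many good ones.

Birgin and Mart\'{\i}nez~\cite[Thm.~3.5]{bm} analyzed the worst case
of this algorithm. Let $\delta$ be the feasibility tolerance, let
$\deltalow<\delta$ be the tolerance for stationarity of the
infeasibility, and write
\[
A=\log(1/\delta), \qquad B=\log(1/\deltalow).
\]
They proved that Algencan stops within $O(AB)$ iterations once the
subproblem tolerances are small enough. The same factor $AB$ enters
their bound on evaluations~\cite[Thm.~3.6]{bm}. Birgin, De Marchi, and
Mehlitz~\cite{bdm} extended that analysis to elastic safeguards. Liu
and O'Neill~\cite[Thm.~5.3]{lo}, who use the same test and assume a
regularity condition, also arrive at a product of logarithms. Bounds
with a single logarithm are known for other penalty rules. Sahin et
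al.~\cite{sahin} increase the penalty parameter at every
iteration. Grapiglia and Yuan~\cite{gy} obtain such a bound assuming a
feasible initial point and bounded penalty parameters. De Marchi and
Orban~\cite{do} compare the infeasibility with decreasing targets, a
device that goes back at least to Conn, Gould, and Toint~\cite{cgt},
and count separately the iterations that meet and miss the targets. We
know of no earlier improvement of the product for the test of
Algencan, and of no matching lower bound.

Table~\ref{tab} summarizes our results. The main one is
Theorem~\ref{teoglobal}, which concerns subproblems solved to
approximate global optimality, as in~\cite{bfm}. For a fixed problem
and $\deltalow$ equal to a power of $\delta$, it reduces the bound
from $O(\log^2(1/\delta))$ to $O(\log(1/\delta))$ without changing the
penalty rule. The first line of the table shows that no such
reduction is possible if both the rule and the hypotheses of~\cite{bm}
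are kept. Theorems~\ref{teonew} and~\ref{teowork} keep the hypotheses
and slightly change the rule. They give the optimal order of
iterations and an evaluation bound free of logarithms, while the
penalty parameter remains bounded whenever the original test
eventually holds at every iteration.

\begin{table}[ht]
\begin{center}
\begin{tabular}{llll}
\hline
Penalty rule & Subproblem solver & Upper bound & Lower bound \\
\hline
original & arbitrary & $AB$ (from \cite{bm}) & $AB$ \\
original & monotone, warm start & $A^2+B$ & $A^2+B$ \\
original & global & $\min\{d^2,d\log A,A\}A+B$ & $\min\{d,A\}A+B$ \\
modified & arbitrary & $A+B$ & $A+B$ \\
\hline
\end{tabular}
\end{center}
\caption{Order of the worst-case number of outer iterations for
  problems with $d$ constraints other than bounds. In the third line,
  multipliers are safeguarded by projection.}
\label{tab}
\end{table}

Section~\ref{al} states the algorithm and its stopping criteria. The
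upper bounds are proved in Section~\ref{complexity} and the lower
bounds in Section~\ref{lower}. Section~\ref{concl} contains final
remarks.\\

\noindent
\textbf{Notation.} We write $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$ for the Euclidean inner product and norm, and $P_C$ for
the projection onto a closed convex set $C$. Minima and positive parts
$(\cdot)_+$ of vectors are taken componentwise, and
$\log_+t=(\log t)_+$.

\section{Augmented Lagrangian} \label{al}

The problem under study is
\begin{equation} \label{nlp}
\mbox{Minimize } f(x) \mbox{ subject to } h(x)=0, \; g(x)\le 0, \; x\in[\ell,u],
\end{equation}
with a compact box $[\ell,u]\subset\R^n$ and $C^1$ functions
$f:\R^n\to\R$, $h:\R^n\to\R^m$, $g:\R^n\to\R^p$. The problem may be
infeasible. Let $d=m+p\ge1$ and
\[
\Phi(x)=\|h(x)\|^2+\|g(x)_+\|^2,
\]
\[
L_\rho(x,\lambda,\mu)=f(x)+\frac{\rho}{2}
\left[\|h(x)+\lambda/\rho\|^2+\|(g(x)+\mu/\rho)_+\|^2\right].
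\]
We group the multipliers as $y=(\lambda,\mu)$ and denote the
safeguarding box by
$Y=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$. The
following is the model algorithm of~\cite{abms,bm}.\\

\noindent
\textbf{Algorithm~\ref{al}.1:} Choose $\bar y^1\in Y$, $\rho_1>0$,
$\gamma>1$, $\tau\in(0,1)$, and positive tolerances
$\{\varepsilon_k\}$. For $k=1,2,\dots$, perform the following steps.

\begin{description}
\item[Step 1.] With $L_k=L_{\rho_k}(\cdot,\bar\lambda^k,\bar\mu^k)$,
  compute $x^k\in[\ell,u]$ such that
  \begin{equation} \label{sub}
  \|P_{[\ell,u]}(x^k-\nabla L_k(x^k))-x^k\|\le\varepsilon_k.
  \end{equation}
\item[Step 2.] Let $V^k=\min\{-g(x^k),\bar\mu^k/\rho_k\}$ and
  $v_k=\max\{\|h(x^k)\|,\|V^k\|\}$. Set $\rho_{k+1}=\rho_k$ when $k=1$
  or
  \begin{equation} \label{test}
  v_k\le\tau v_{k-1},
  \end{equation}
  and $\rho_{k+1}=\gamma\rho_k$ in the remaining cases.
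\item[Step 3.] Let $w^k=(h(x^k),-V^k)$ and
  $y^{k+1}=\bar y^k+\rho_kw^k$. Choose $\bar y^{k+1}\in Y$.
\end{description}

Step~3 is the usual update
$\lambda^{k+1}=\bar\lambda^k+\rho_kh(x^k)$,
$\mu^{k+1}=(\bar\mu^k+\rho_kg(x^k))_+$.

Fix $\varepsilon>0$ and $0<\deltalow<\delta\le1/20$, so that $B>A$ and
$\log A\ge1$. We use the stopping criteria of~\cite[Thm.~3.5]{bm}. Let
$K$ be the first index $k$ at which one of the following holds.
\begin{enumerate}
\item The iterate is an approximate infeasible stationary point:
  \begin{equation} \label{infeas}
  \|P_{[\ell,u]}(x^k-\nabla\Phi(x^k))-x^k\|\le\deltalow, \quad
  \max\{\|h(x^k)\|_\infty,\|g(x^k)_+\|_\infty\}>\delta.
  \end{equation}
\item The iterate is an approximate KKT point:
  \begin{gather}
  \left\|P_{[\ell,u]}\left(x^k-\nabla f(x^k)-\nabla h(x^k)\lambda^{k+1}
  -\nabla g(x^k)\mu^{k+1}\right)-x^k\right\|\le\varepsilon, \label{kkt1}\\
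  \max\{\|h(x^k)\|_\infty,\|g(x^k)_+\|_\infty\}\le\delta, \label{kkt2}\\
  \mu_j^{k+1}=0 \mbox{ for every } j \mbox{ with } g_j(x^k)<-\delta. \label{kkt3}
  \end{gather}
\end{enumerate}
As in~\cite{bm}, we assume throughout that, for some index $N\ge1$,
\begin{equation} \label{tol}
\varepsilon_k\le\bar\varepsilon\equiv\min\{\varepsilon,\deltalow\}/4
\mbox{ for all } k\ge N.
\end{equation}
By compactness, some $c\ge1$ bounds $|f|$, $\|\nabla f\|$,
$\|(h,g)\|$, and the operator norm of $(\nabla h,\nabla g)$ on
$[\ell,u]$, and also bounds $\|\bar y^k\|$ for all $k$. Since
$|V_j^k|\le|g_j(x^k)|$, we have
\[
v_k\le\|w^k\|\le\min\{\sqrt2\,v_k,c\}.
\]
Unless otherwise stated, constants in $O(\cdot)$ depend only on $c$
and on the algorithmic parameters. In particular, they do not depend
on $n$, $d$, or the tolerances.

\section{Complexity} \label{complexity}

The first lemma collects what we need from the analysis
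in~\cite{bm}. We include a proof because our constants are slightly
different, and because we will use the fact that the lemma holds for
any rule for updating $\rho_k$.

\begin{lem} \label{lemstop}
If $N\le k<K$, then $v_k>\delta$ and
$\rho_k<\rho_{\max}\equiv8c^2/\deltalow$.
\end{lem}

\begin{pro}
Let $k\ge N$. The gradient of the Lagrangian at $(x^k,y^{k+1})$ equals
$\nabla L_k(x^k)$, so~(\ref{kkt1}) holds. If $v_k\le\delta$,
then~(\ref{kkt2}) holds, and $g_j(x^k)<-\delta$ forces
$\bar\mu_j^k/\rho_k\le\delta$, which gives~(\ref{kkt3}). Thus $K\le k$.

If $\rho_k\ge\rho_{\max}$, then
\[
\|(2/\rho_k)\nabla L_k(x^k)-\nabla\Phi(x^k)\|\le2(c+c^2)/\rho_k\le\deltalow/2.
\]
The quantity $\|P_{[\ell,u]}(x^k-t\nabla L_k(x^k))-x^k\|$ is
nondecreasing in $t\ge0$, so it is at most $\deltalow/4$ for
$t=2/\rho_k\le1$. As projections are nonexpansive, the first
inequality in~(\ref{infeas}) follows. Hence either~(\ref{infeas})
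or~(\ref{kkt2}) holds. Moreover, (\ref{kkt3}) holds because
$\bar\mu_j^k/\rho_k\le\delta$. Again $K\le k$.
\end{pro}

Call $k$ a \textit{failure} if $N<k<K$ and~(\ref{test}) does not hold,
and let $F$ be the set of failures. A failure is \textit{early} if
$\rho_k<\delta^{-2}$ and \textit{late} otherwise. Every failure
multiplies the penalty parameter by $\gamma$. Therefore $|F|=O(B)$,
and there are $O(A)$ early failures. Adding the numbers
$\log(v_k/v_{k-1})$ over $N<k<K$ and using $\delta<v_k\le c$, we see
that $K$ is finite and
\begin{equation} \label{count}
K\le N+1+|F|+\frac{1}{\log(1/\tau)}
\left[\log\frac{c}{\delta}+\sum_{k\in F}\log\frac{v_k}{v_{k-1}}\right].
\end{equation}
Bounding each term of the sum by $\log(c/\delta)$ gives the estimate
$N+O(AB)$ of~\cite{bm}. To do better, we use comparisons of the form
\begin{equation} \label{comp}
L_k(x^k)\le L_k(x^i)+\rho_k\delta^2.
\end{equation}

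\subsection{Monotone subproblem solvers}

Any monotone solver that starts from the previous iterate, such as the
one implemented in~\cite{bm}, satisfies~(\ref{comp}) with $i=k-1$. The
next theorem shows that this is enough to separate the two
tolerances: the number of iterations paid for each additional digit in
the certificate of infeasibility does not depend on $\delta$.

\begin{teo} \label{teomono}
Assume that~(\ref{comp}) holds with $i=k-1$ for all $N<k<K$. Then
$v_k/v_{k-1}=O(1)$ at every late failure, and
\[
K\le N+O(A^2+B).
\]
\end{teo}

\begin{pro}
Let $k$ be a late failure and let
\[
S(x)=\left\|\left(h(x)+\bar\lambda^k/\rho_k,\;(g(x)+\bar\mu^k/\rho_k)_+\right)\right\|.
\]
By~(\ref{comp}), $S(x^k)^2\le S(x^{k-1})^2+4c/\rho_k+2\delta^2$. We
also have $|S-\Phi^{1/2}|\le c/\rho_k$,
$\|w^k\|\le\Phi(x^k)^{1/2}+c/\rho_k$, and
$\Phi(x^{k-1})^{1/2}\le\|w^{k-1}\|$. Since $1/\rho_k\le\delta^2$,
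\[
v_k\le\sqrt2\,v_{k-1}+3c\delta^2+\sqrt{4c+2}\,\delta.
\]
As $v_{k-1}>\delta$, the first assertion follows. So, late failures
contribute $O(B)$ to the sum in~(\ref{count}). Each of the $O(A)$
early failures contributes at most $\log(c/\delta)$.
\end{pro}

\subsection{Globally solved subproblems}

In this subsection we work under the following assumption.\\

\noindent
\textbf{Assumption G.} Inequality~(\ref{comp}) holds for all
$i,k\in\{N,\dots,K-1\}$, and $\bar y^{k+1}=P_Y(y^{k+1})$ for all
$k\ge N$.\\

The first requirement is satisfied if $x^k$ minimizes $L_k$ on
$[\ell,u]$ with error at most $\rho_k\delta^2$. It is weaker than
that, because $x^k$ is compared only with the other iterates.

For convex problems, exact multiplier iterations never increase the
distance to a dual solution~\cite{rocka76}. Here a dual solution need
not exist. The next lemma says that a multiplier produced by a small
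residual $w^i$ temporarily plays that role at larger penalty
parameters.

\begin{lem} \label{lemfejer}
Suppose that Assumption~G holds, let $N\le i<k<K$, and define
$R=\|\bar y^k-\bar y^{i+1}\|$, $X=\rho_k\|w^k\|$, and
$Z=\rho_k\|w^i\|$. Then
\begin{equation} \label{fejer}
\|y^{k+1}-\bar y^{i+1}\|^2\le R^2+\frac{\rho_i}{\rho_k}X^2+8(R+X)\min\{X,Z\}.
\end{equation}
\end{lem}

\begin{pro}
The left-hand side is at most $(R+X)^2$, which settles the case
$X\le Z$. Assume that $Z<X$. The number
$L_k(x)-\|\bar y^k\|^2/(2\rho_k)$ is the minimum of
\[
f(x)+\langle\bar y^k,w\rangle+\frac{\rho_k}{2}\|w\|^2
\]
over the vectors $w=(h(x),s)$ with $s\ge g(x)$. For $x=x^k$, the
minimizer is $w^k$. For $x=x^i$, the vector $w^i$ is
admissible. Adding~(\ref{comp}) to the same inequality with $i$ and
$k$ interchanged, we therefore get
\[
\langle\bar y^k-\bar y^i,w^k-w^i\rangle
+\frac{\rho_k-\rho_i}{2}\left(\|w^k\|^2-\|w^i\|^2\right)\le(\rho_k+\rho_i)\delta^2.
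\]
Multiply by $2\rho_k$ and use $\rho_i\le\rho_k$ and $\delta<\|w^i\|$ to
obtain
\[
2\rho_k\langle\bar y^k-\bar y^i,w^k\rangle+(1-\rho_i/\rho_k)X^2
\le2\|\bar y^k-\bar y^i\|Z+4Z^2.
\]
Since $\|\bar y^{i+1}-\bar y^i\|\le\rho_i\|w^i\|\le Z$, it follows that
\[
2\rho_k\langle\bar y^k-\bar y^{i+1},w^k\rangle+(1-\rho_i/\rho_k)X^2
\le2XZ+2RZ+6Z^2\le8(R+X)Z.
\]
This is~(\ref{fejer}), because $y^{k+1}=\bar y^k+\rho_kw^k$.
\end{pro}

A failure with a large ratio $v_k/v_{k-1}$ leaves behind a point from
which the multipliers can hardly move away for a long time. The
following geometric lemma limits the number of such points that can
coexist. In its application, $z_j$ is the multiplier at a failure and
$b_j$ is the step taken from it. The proof combines the standard
estimate of a rank through the trace and the Frobenius norm (see, for
example,~\cite{alon}) with the classical fact that $\R^d$ contains few
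pairwise obtuse vectors.

\begin{lem} \label{lemgeo}
Let $C_0\ge1$, $H\ge2$, and $z_j,b_j\in\R^d$ for $j=1,\dots,M$. Assume
that the numbers $\sigma_j=\|b_j\|$ are positive, that
$\max_j\sigma_j\le e^H\min_j\sigma_j$, and that
\begin{align}
\max\{\sigma_j,\|z_j-z_i\|\}&\le C_0\sigma_i && (i<j), \label{g1}\\
\|z_j+b_j-z_i\|^2&\le\|z_j-z_i\|^2+C_0\gamma^{i-j}\sigma_j^2 && (i<j), \label{g2}\\
\|z_l-z_i\|^2&\le\|z_j+b_j-z_i\|^2+C_0\gamma^{i-j}\sigma_j^2 && (i<j<l). \label{g3}
\end{align}
Then $M\le Cd\min\{d,\log H\}$, where $C$ depends only on $C_0$ and
$\gamma$.
\end{lem}

\begin{pro}
In this proof, $C$ denotes varying constants that depend only on $C_0$
and $\gamma$. Passing to an arithmetic progression of indices with a
sufficiently large constant step, we may replace $C_0\gamma^{i-j}$
with $2^{i-j}$ in~(\ref{g2}) and~(\ref{g3}). We then translate so that
$z_M=0$. From~(\ref{g1}), and from expanding the square
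in~(\ref{g2}),
\begin{equation} \label{g4}
\|z_j\|\le C_0\sigma_j \mbox{ for all } j, \qquad
\sigma_j\le4\|z_j-z_i\| \mbox{ for } i<j.
\end{equation}
For $i<j<M$, (\ref{g2}) and~(\ref{g3}) with $l=M$ give
\begin{equation} \label{g5}
\|z_i\|^2-2^{i-j}\sigma_j^2\le\|z_j+b_j-z_i\|^2\le\|z_j-z_i\|^2+2^{i-j}\sigma_j^2
\end{equation}
and, consequently,
\begin{equation} \label{g6}
2\langle z_i,z_j\rangle\le\|z_j\|^2+2\cdot2^{i-j}\sigma_j^2.
\end{equation}
We will use twice the following fact about a finite family of vectors
$q_r$:
\begin{equation} \label{bessel}
\langle q_r,q_s\rangle\le C2^{-|r-s|} \mbox{ for all } r,s
\quad\Longrightarrow\quad
\sum_r\langle z,q_r\rangle^2\le6C\|z\|^2 \mbox{ for all } z.
\end{equation}
Indeed, $\|\sum_r\alpha_rq_r\|^2\le3C\|\alpha\|^2$ if
$\alpha\ge0$. Splitting a general $\alpha$ into its positive and
negative parts gives the same bound with $6C$, and~(\ref{bessel})
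follows by transposition.

\medskip\noindent
\textit{Part 1.} Let $a_j=z_{j+1}-z_j$ for $j<M$. We show that
\begin{equation} \label{trace}
\sum_{j<M}\|a_j\|^2/\sigma_j^2\le Cd.
\end{equation}
For $i<l<M$, let $\Delta_{il}=\|z_l-z_i\|^2-\|z_{l+1}-z_i\|^2$.
By~(\ref{g2}) and~(\ref{g3}),
$\Delta_{il}\ge-2\cdot2^{i-l}\sigma_l^2$. For $i<j<M$, the sum
$\sum_{l\ge j}\Delta_{il}$ telescopes to
$\|z_j\|^2-2\langle z_i,z_j\rangle$. Hence, by~(\ref{g1}),
\begin{equation} \label{absdelta}
\sum_{l\ge j}|\Delta_{il}|\le2|\langle z_i,z_j\rangle|+C\sigma_j^2.
\end{equation}
Fix $i<M-1$. Let $j_1=i+1$, and let $j_{r+1}$ be the first index in
$(j_r,M)$, if any, with $\sigma_{j_{r+1}}\le\sigma_{j_r}/2$.
By~(\ref{g4}) and~(\ref{g6}), the vectors $q_r=z_{j_r}/\sigma_{j_r}$
satisfy the hypothesis of~(\ref{bessel}). The indices $j_r$ divide
$(i,M)$ into blocks, and $\sigma_l>\sigma_{j_r}/2$ in the block that
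begins at $j_r$. Applying~(\ref{absdelta}) to each block, we get
\begin{equation} \label{sqdelta}
\sum_{l>i}\frac{\Delta_{il}^2}{\sigma_l^2}
\le C\sum_r\left(\langle z_i,q_r\rangle^2+\sigma_{j_r}^2\right)
\le C\left(\|z_i\|^2+\sigma_{i+1}^2\right)\le C\|a_i\|^2.
\end{equation}
The last step uses $\sigma_{i+1}\le4\|a_i\|$ and
$\|z_i\|\le\|a_i\|+C_0\sigma_{i+1}$.

For $l\ge i+2$, we have
$2\langle a_i,a_l\rangle=\Delta_{i+1,l}-\Delta_{il}$. Moreover,
$\|a_l\|\le C_0\sigma_l$ for all $l<M$, whence
$\|a_{i+1}\|\le4C_0\|a_i\|$. So, by~(\ref{sqdelta}), the Gram matrix
$G$ of the vectors $a_j/\sigma_j$ satisfies
$\sum_{l\ge i}G_{il}^2\le CG_{ii}$ for every $i$. Since $G$ is
symmetric and has rank at most $d$,
\[
(\tr G)^2\le d\sum_{i,l}G_{il}^2\le Cd\,\tr G,
\]
which proves~(\ref{trace}).

\medskip\noindent
\textit{Part 2.} We extract a rapidly decreasing subsequence.
By~(\ref{trace}), all but $Cd$ of the indices $j<M$ satisfy
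$\|a_j\|\le\sigma_j/(8C_0)$. For such $j$ and all $l>j$, we have
$\sigma_l\le C_0\sigma_{j+1}\le\sigma_j/2$. Keep only these indices and
renumber them. Then $\sigma_j\le2^{i-j}\sigma_i$ for $i<j$, and
(\ref{g4})--(\ref{g6}) remain valid for all the retained indices.

Let $n_0$ be a large constant. By~(\ref{g4}), each pair
$\{rn_0,rn_0+1\}$ contains an index $i$ with
$\|z_i\|\ge\sigma_{rn_0+1}/8$. Keep one such index from each pair and
renumber again. If $n_0$ is large enough, then, with $\eta=1/20$,
\begin{equation} \label{lac}
\max\{\sigma_j,\|z_j\|\}\le\eta^{j-i}\|z_i\| \qquad (i<j),
\end{equation}
and~(\ref{g5}) and~(\ref{g6}) hold with $\eta^{j-i}$ in place of
$2^{i-j}$. At least $M/C-Cd$ indices remain, and the corresponding
$z_j$ are nonzero.

\medskip\noindent
\textit{Part 3.} We show that, if
\begin{equation} \label{return}
\|z_s\|\,\|z_j\|\le\eta\sigma_j^2 \quad \mbox{for } j=s+1,\dots,s+T,
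\end{equation}
then $T\le\min\{d,C\log H\}$. By~(\ref{lac}) and~(\ref{return}), we
have $\sigma_{s+1}/\|z_s\|\le\eta$ and
$\sigma_{j+1}/\|z_s\|\le(\sigma_j/\|z_s\|)^2$ for $s<j<s+T$. Thus
$\sigma_{s+T}\le\eta^{2^{T-1}}C_0\sigma_s$, and so $T\le C\log H$.

For the other bound, consider, for $s<j\le s+T$, the affine functions
\[
\chi_j(z)=\frac{\|z_j+b_j-z\|^2-\|z_j-z\|^2}{\sigma_j^2}
=1+\frac{2\langle b_j,z_j-z\rangle}{\sigma_j^2}.
\]
Clearly $\chi_j(z_j)=1$. For $s\le i<j$, (\ref{g5}), (\ref{lac}),
and~(\ref{return}) give
\[
|\chi_j(z_i)|\le\eta^{j-i}+3\|z_i\|\,\|z_j\|/\sigma_j^2\le\eta^{j-i}+3\eta^{1+i-s}.
\]
These numbers add up to at most $4\eta/(1-\eta)=4/19$. Also,
$\|z_j\|\le\eta\sigma_j^2/\|z_s\|\le\eta^2\sigma_j$, so that
\[
\sum_{i>j}|\chi_j(z_i)-\chi_j(z_{i-1})|\le\sum_{i>j}\frac{4\|z_{i-1}\|}{\sigma_j}
\le\frac{4\eta^2}{1-\eta}<\frac1{19}.
\]
Form the $T\times T$ matrix whose $(j,i)$ entry is
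$\chi_j(z_i)-\chi_j(z_{i-1})$, for $s<i,j\le s+T$. Each of its rows
differs from the corresponding row of the identity by at most $9/19$
in the $1$-norm. Hence the matrix is nonsingular. Its entries are
$2\langle b_j,z_{i-1}-z_i\rangle/\sigma_j^2$, so its rank is at most
$d$. Therefore $T\le d$.

\medskip\noindent
\textit{Part 4.} Let $T_0$ be the integer part of the bound of Part~3.
Divide the indices into consecutive groups of size $T_0+2$, discarding
an incomplete last group. By Part~3, a group with first index $s$
contains some $j>s$ with $\eta\sigma_j^2<\|z_s\|\,\|z_j\|$. For this
$j$ and every $i<s$, (\ref{g6}) and~(\ref{lac}) give
\[
2\langle z_i,z_j\rangle\le\|z_j\|^2+2\eta\sigma_j^2\le3\|z_s\|\,\|z_j\|
\le3\eta^{s-i}\|z_i\|\,\|z_j\|.
\]
So, the unit vectors $z_j/\|z_j\|$ selected in this way, one from each
group, satisfy the hypothesis of~(\ref{bessel}). Adding the conclusion
of~(\ref{bessel}) over an orthonormal basis of $\R^d$ shows that there
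are at most $Cd$ groups. Hence $M\le Cd(T_0+2)$, and the lemma is
proved.
\end{pro}

We can now prove the main result. For a fixed number of constraints,
its bound is $N+O(A+B)$.

\begin{teo} \label{teoglobal}
Under Assumption~G, Algorithm~\ref{al}.1 finds an iterate that
satisfies~(\ref{infeas}) or (\ref{kkt1})--(\ref{kkt3}) in
\[
K\le N+O\left(\min\{d^2,\;d\log A,\;A\}\,A+B\right)
\]
iterations.
\end{teo}

\begin{pro}
Let $k_1<\dots<k_J$ be the early failures, so that $J=O(A)$ and
$\rho_{k_{j+1}}=\gamma\rho_{k_j}$. Define
\[
z_j=\bar y^{k_j}, \quad b_j=\rho_{k_j}w^{k_j}, \quad \sigma_j=\|b_j\|, \quad
D_j=\log\left(\|w^{k_j}\|/\|w^{k_j-1}\|\right).
\]
We have $\log(v_{k_j}/v_{k_j-1})\le D_j+\log\sqrt2$. By~(\ref{count})
and Theorem~\ref{teomono}, it suffices to prove that
\begin{equation} \label{goal}
\sum_{j=1}^J(D_j)_+=O(d\min\{d,\log A\}A).
\end{equation}
We may assume that $J\ge1$. We will represent each positive $D_j$ by
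an interval of length $D_j/5$ inside a segment of length $O(A)$, and
use Lemma~\ref{lemgeo} to bound the overlap. Below, $C$ denotes
varying constants that depend only on $\gamma$ and $\tau$.

Let $E_l=\{k_l,\dots,k_{l+1}-1\}$ for $l<J$, and $E_J=\{k_J\}$.
Since~(\ref{test}) holds between consecutive failures,
\begin{equation} \label{steps}
\|\bar y^{k+1}-\bar y^k\|\le\rho_k\|w^k\|\le\sqrt2\,\gamma\,\tau^{k-k_l}\sigma_l
\quad \mbox{for } k\in E_l.
\end{equation}
The left-hand side of~(\ref{fejer}) is at least $(X-R)^2$, so
Lemma~\ref{lemfejer} implies $(1-\rho_i/\rho_k)X\le10R+8Z$. For
$i=k_l$ and $k=k_{l+1}$, we have $X=\sigma_{l+1}$, $Z=\gamma\sigma_l$,
and, by~(\ref{steps}), $R\le C\sigma_l$. Therefore,
\begin{equation} \label{growth}
\sigma_{l+1}\le C\sigma_l.
\end{equation}
Define
\[
t_1=0, \qquad t_{l+1}=t_l+\log\gamma+|\log(\sigma_{l+1}/\sigma_l)|.
\]
From~(\ref{growth}), the identity $|t|=2t_+-t$, and the bounds
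$\rho_1\delta\le\sigma_l\le c\delta^{-2}$, we get $t_J=O(A)$. For each
$j$ with $D_j>0$, let $I_j=[t_j,t_j+D_j/5]$. Since
$D_j\le\log(c/\delta)$, all these intervals lie in a segment of length
$O(A)$.

Suppose that $t_l\in I_j$, and let
$\Lambda=e^{t_l-t_j}\ge\gamma^{l-j}\ge1$. The definition of $t_l$ gives
$\sigma_{l'}\le\Lambda\gamma^{j-l}\sigma_l$ for $j\le l'\le l$. Apply
Lemma~\ref{lemfejer} with $i=k_j-1$ and $k\in E_l$. Then
$\bar y^{i+1}=z_j$ and $\rho_i/\rho_k\le\gamma^{j-l}$.
By~(\ref{steps}) and $e^{D_j}\ge\Lambda^5$,
\[
R+X\le C(l-j+1)\gamma^{j-l}\Lambda\sigma_l\le C\Lambda\sigma_l, \qquad
Z\le\gamma^{l-j+1}\sigma_je^{-D_j}\le\gamma\Lambda^{-4}\sigma_l.
\]
Thus
$\min\{X,Z\}\le\sqrt{XZ}\le C\tau^{(k-k_l)/2}\Lambda^{-2}\sigma_l$.
Since $z_j\in Y$, we conclude that
\[
\|\bar y^{k+1}-z_j\|^2\le\|y^{k+1}-z_j\|^2
\le\|\bar y^k-z_j\|^2+C\gamma^{j-l}\tau^{(k-k_l)/2}\sigma_l^2.
\]
Take first $k=k_l$, and then add over the other elements of $E_l$.
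Whenever $t_l\in I_j$, we obtain
\begin{align}
\|z_l+b_l-z_j\|^2&\le\|z_l-z_j\|^2+C\gamma^{j-l}\sigma_l^2, \label{q1}\\
\|z_{l+1}-z_j\|^2&\le\|z_l+b_l-z_j\|^2+C\gamma^{j-l}\sigma_l^2
\quad (\mbox{if } l<J). \label{q2}
\end{align}

Next we claim that
\begin{equation} \label{q3}
\max\{\sigma_l,\|z_l-z_j\|\}\le C\sigma_j \quad \mbox{whenever } t_l\in I_j.
\end{equation}
Choose a constant integer $n_1$ so that the coefficient
$C\gamma^{j-l}$ in~(\ref{q1}) is at most $1/2$ for $l\ge j+n_1$. For
$l\le j+n_1$, the claim follows from~(\ref{steps})
and~(\ref{growth}). For $l\ge j+n_1$, (\ref{q1}) gives
$\sigma_l\le4\|z_l-z_j\|$. Then, if $l<J$, (\ref{q1}) and~(\ref{q2})
give
\[
\|z_{l+1}-z_j\|^2\le(1+C\gamma^{j-l})\|z_l-z_j\|^2.
\]
The product of these factors is bounded, which proves~(\ref{q3}).

Finally, fix $t\in\R$ and let $\mathcal S=\{j \mid t\in I_j\}$. If
$j\in\mathcal S$ and $j\le l\le\max\mathcal S$, then $t_l\in I_j$. So,
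the family $(z_j,b_j)_{j\in\mathcal S}$ satisfies~(\ref{g1})
by~(\ref{q3}), and~(\ref{g2}) by~(\ref{q1}). For $i<j<l$ in
$\mathcal S$, chaining~(\ref{q2}) and~(\ref{q1}) with center $z_i$
yields
\[
\|z_l-z_i\|^2\le\|z_j+b_j-z_i\|^2+C\sum_{l'=j}^{l-1}\gamma^{i-l'}\sigma_{l'}^2.
\]
Here $\sigma_{l'}\le C\sigma_j$ by~(\ref{q3}), so~(\ref{g3}) holds as
well. Renumbering $\mathcal S$ consecutively preserves these
inequalities. By Lemma~\ref{lemgeo} with $H=O(A)$, we get
$|\mathcal S|=O(d\min\{d,\log A\})$. Integration with respect to $t$
gives~(\ref{goal}).
\end{pro}

\subsection{Arbitrary subproblem solvers}

We now return to the hypotheses of~\cite{bm}: the iterates only
satisfy~(\ref{sub}), and $\bar y^{k+1}$ is any point of $Y$. We add to
the test a decreasing target, in the spirit of~\cite{cgt,do}, with two
particular features. The target applies to $\rho_kv_k$ instead of
$v_k$, which prevents long sequences of expensive subproblems. Also,
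it is enforced only after several iterations with the same penalty
parameter, which allows a linearly convergent run to catch up with it.

Choose $\Gamma>0$, an integer $\nu\ge1$, and $\omega$ such that
$\tau\gamma^{1/\nu}<\omega<1$. For the values $\gamma=10$ and
$\tau=0.5$ of~\cite{bm}, one may take $\nu=4$ and $\omega=0.9$.\\

\noindent
\textbf{Algorithm~\ref{complexity}.1:} Proceed as in
Algorithm~\ref{al}.1, with the following change in Step~2. Let $n_k$
be the number of indices $i\le k$ with $\rho_i=\rho_k$. Set
$\rho_{k+1}=\rho_k$ if Algorithm~\ref{al}.1 would do so and, in
addition,
\begin{equation} \label{newtest}
n_k<\nu \quad \mbox{or} \quad \rho_kv_k\le\Gamma\omega^k.
\end{equation}
In all other cases, set $\rho_{k+1}=\gamma\rho_k$.\\

The rule involves neither the tolerances nor any constant of the
problem.

\begin{teo} \label{teonew}
Algorithm~\ref{complexity}.1 satisfies
\[
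K\le N+\nu\left[2+\frac{\log_+(\rho_{\max}/\rho_1)}{\log\gamma}\right]
+\frac{\log_+(\Gamma/(\rho_1\delta))}{\log(1/\omega)}=N+O(A+B).
\]
Moreover, if it is run without stopping, $\{\rho_k\}$ is bounded if
and only if~(\ref{test}) holds for all sufficiently large $k$.
\end{teo}

\begin{pro}
Let $N<k\le K$. By Lemma~\ref{lemstop},
$\rho_k\le\gamma\rho_{k-1}<\gamma\rho_{\max}$. Each of the possible
values of $\rho_k$ accounts for at most $\nu$ indices with
$n_k\le\nu$, which gives the second term of the bound. If $n_k>\nu$,
then $\rho_k=\rho_{k-1}$ and the second alternative
in~(\ref{newtest}) held at iteration $k-1$. Since $v_{k-1}>\delta$,
\begin{equation} \label{cheap}
\rho_1\le\rho_k<\Gamma\omega^{k-1}/\delta.
\end{equation}
This gives the third term.

If~(\ref{test}) holds for all large $k$, then eventually the penalty
parameter increases at most once every $\nu$ iterations. So,
$\rho_kv_k$ is bounded by a multiple of $(\tau\gamma^{1/\nu})^k$,
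and~(\ref{newtest}) also holds for all large $k$. Hence $\{\rho_k\}$
is eventually constant. The converse is immediate.
\end{pro}

Thus boundedness of the penalty parameters has the same
characterization in both algorithms. For evaluations, we adopt the
assumption on the subproblem solver made in~\cite[Thm.~3.6]{bm}.

\begin{teo} \label{teowork}
Assume that Step~1 requires at most
$\cinner\rho_k^a\varepsilon_k^{-q}$ inner iterations and evaluations,
where $\cinner,a,q>0$, and that $\varepsilon_k=\bar\varepsilon$ for
$k\ge N$. Then the total cost of iterations $N+1,\dots,K$ of
Algorithm~\ref{complexity}.1 is at most
\[
\cinner\,\bar\varepsilon^{\,-q}
\left[\frac{\nu(\gamma\rho_{\max})^a}{1-\gamma^{-a}}
+\frac{(\Gamma/\delta)^a}{1-\omega^a}\right].
\]
In particular, for $N=1$, the whole run costs
$O(\cinner\deltalow^{-a}\bar\varepsilon^{\,-q})$, with a constant that
also depends on $a$.
\end{teo}

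\begin{pro}
Split $\sum_{N<k\le K}\rho_k^a$ as in the previous proof. Among the
indices with $n_k\le\nu$, each value $\rho_1\gamma^j<\gamma\rho_{\max}$
occurs at most $\nu$ times. For the other indices, use~(\ref{cheap}).
Both sums are bounded by geometric series.
\end{pro}

The corresponding bound in~\cite[Thm.~3.6]{bm} is larger by a factor
of order $AB$.

\section{Lower bounds} \label{lower}

In this section, $\rho_1$, $\gamma$, $\tau$, and
$\lambda_{\min}<0<\lambda_{\max}$ are arbitrary but fixed, and
$\delta$ is sufficiently small. Constants in $\Omega(\cdot)$ depend
only on these parameters and, where it appears, on $a>0$. All the
examples have $C^\infty$ data and $p=0$, and multipliers are
safeguarded by projection. Every iterate is an exact local or global
minimizer of its subproblem, so~(\ref{sub}) holds for any tolerances
and we may take $N=1$. We write $\theta=\min\{\tau/2,1/4\}$.

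The first example shows that the term $B$ in our iteration bounds is
necessary, and so is a subproblem with penalty parameter of order
$\rho_{\max}$.

\begin{lem} \label{lemlow}
Let $f(t)=t$ and $h(t)=1+t^2$ on $[-1,1]$, and solve the subproblems
globally. For any penalty rule with $\rho_{k+1}\le\gamma\rho_k$,
stopping at iteration $K$ requires $\rho_K=\Omega(1/\deltalow)$ and
$K=\Omega(B)$.
\end{lem}

\begin{pro}
A minimizer $t$ of $L_k$ is an endpoint or satisfies
$1+2t(\bar\lambda^k+\rho_kh(t))=0$. Hence
$|t|\ge\min\{1,1/(2|\bar\lambda^k|+4\rho_k)\}$. As $h\ge1$, the
algorithm can stop only through~(\ref{infeas}). The projected gradient
of $\Phi$ has norm at least $|t|$, so stopping requires
$|t|\le\deltalow$.
\end{pro}

The next two examples use the following construction. If
$|\beta_i-\beta_\infty|$ tends to zero faster than every power of
$1/i$, there is a $C^\infty$ function $\beta$ that equals $\beta_i$
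near $1/i$ for every $i\ge1$. Namely, take
\begin{equation} \label{plateau}
\beta(s)=\beta_\infty+\sum_{i\ge1}(\beta_i-\beta_\infty)\,\psi(8i^2(s-1/i)),
\end{equation}
where $\psi:\R\to[0,1]$ is smooth, is supported in $[-1,1]$, and
equals $1$ near $0$. The terms have disjoint supports, and every
differentiated series converges uniformly.

\begin{teo} \label{teolow1}
There is a problem with $n=2$ and $m=1$ on which, for all small
$\delta$ and all $\deltalow<\delta$, Algorithm~\ref{al}.1 has a run
with $K=\Omega(AB)$ and
$\sum_{k\le K}\rho_k^a=\Omega(A\deltalow^{-a})$.
\end{teo}

\begin{pro}
Use~(\ref{plateau}) with $\beta_i=\theta^i$, and let $f(s,t)=t$ and
$h(s,t)=\beta(s)+t^2$ on $[0,2]\times[-1,1]$. Let $\bar\lambda^1=0$,
so that $\bar\lambda^k\ge0$ for all $k$. Let
$T=\lfloor A/(8\log(1/\theta))\rfloor$. At iteration $k$, take
$i\in\{1,\dots,T\}$ congruent to $k$ modulo $T$, and let
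$x^k=(1/i,t_k)$, where $t_k$ minimizes the convex function
$L_k(1/i,\cdot)$ on $[-1,1]$. This is a local minimizer of the
subproblem. Moreover,
\[
v_k=\theta^i+t_k^2\ge\delta^{1/8}, \qquad
|t_k|=\min\left\{1,\frac{1}{2(\bar\lambda^k+\rho_kv_k)}\right\}.
\]
The projected gradient of $\Phi$ at $x^k$ has norm at least
\[
\min\{1,4|t_k|v_k\}\ge\min\{1,\;4v_k,\;v_k/\lambda_{\max},\;1/\rho_k\}.
\]
So, the algorithm does not stop while $\rho_k<1/\deltalow$.

If $\rho_k\ge\deltalow^{-1/4}$, then
$t_k^2\le(2\rho_k\theta^i)^{-2}\le\theta^i$. In this case, for
$i\ne1$, we have $v_k\le2\theta^i\le\tau v_{k-1}$. Therefore every
value $\rho_1\gamma^j$ in $[\gamma\deltalow^{-1/4},\deltalow^{-1})$ is
used during at least $T$ iterations. There are $\Omega(B)$ such
values, and the largest is at least $1/(\gamma\deltalow)$.
\end{pro}

Together with Lemma~\ref{lemlow}, the following theorem shows that
Theorem~\ref{teomono} is sharp. Its only constraint is linear, so
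regularity of the constraints cannot remove the term $A^2$.

\begin{teo} \label{teolow2}
There are a problem with $n=2$ and one linear equality constraint, and
a single run of Algorithm~\ref{al}.1 with $L_k(x^k)<L_k(x^{k-1})$ for
all $k\ge2$, such that $K=\Omega(A^2)$ for all small $\delta$ and all
$\deltalow<\delta$.
\end{teo}

\begin{pro}
Let $\kappa=\min\{1,\lambda_{\max}/(2\rho_1)\}$. Form a sequence
$\{t_k\}$ by concatenating, for $j=1,2,\dots$, the blocks
\[
\kappa(2\gamma)^{-j}\theta^i, \qquad i=0,\dots,j.
\]
Let $\{\rho_k\}$ be generated by Step~2 with $v_k=t_k$. The test can
fail only at the first element of a block, so
$\rho_k\le\rho_1\gamma^j$ in block $j$. Define $\bar\lambda^1=0$ and
$\bar\lambda^{k+1}=\bar\lambda^k+\rho_kt_k$. This sequence increases
to a limit not larger than $2\kappa\rho_1\le\lambda_{\max}$. An index
$k$ in block $j$ satisfies $k\le2j^2$, so the distance to the limit is
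$O(2^{-\sqrt{k/2}})$. Thus we may use~(\ref{plateau}) with
$\beta_k=\bar\lambda^{k+1}$.

Let $f(s,t)=-\beta(s)t$ and $h(s,t)=t$ on $[0,2]\times[-1,1]$. Up to
an additive constant,
\[
L_k(s,t)=(\bar\lambda^k-\beta(s))t+\rho_kt^2/2.
\]
The point $x^k=(1/k,t_k)$ is a local minimizer of this expression,
which is negative at $x^k$ and positive at $x^{k-1}$. So, we have a
run of the required kind. The projected gradient of $\Phi$ at $x^k$
has norm $2t_k$. Hence the algorithm does not stop while $t_k>\delta$.
This holds in the first $\Omega(A)$ blocks, which contain
$\Omega(A^2)$ iterations.
\end{pro}

The last example shows that the number of constraints must appear in
Theorem~\ref{teoglobal}. At each failure, the multiplier moves in a
new coordinate direction. The box depends on $\delta$, but its size
does not enter any of the upper bounds.

\begin{teo} \label{teolow3}
For every $m\ge4$, all small $\delta$, and all $\deltalow<\delta$,
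there are a problem with $n=2$ and $m$ equality constraints, and a run
of Algorithm~\ref{al}.1 with exact global minimization of the
subproblems, such that $K=\Omega(\min\{m,A\}A)$. The constant $c$ can
be taken independent of $m$ and $\delta$.
\end{teo}

\begin{pro}
Define
\[
r_j=\rho_1\gamma^{j-1}, \qquad \xi_i=\frac{\theta^i}{1-\theta}, \qquad
\kappa_j=2^{-j}\min\{1,\lambda_{\max},-\lambda_{\min}\}.
\]
Fix an integer $n_0\ge1$ such that $\gamma\theta^{n_0}\le1$ and
$r_j\xi_{n_0j}\le\kappa_j$ for all $j\ge1$. Let
\[
T=\lfloor A/(2\log(1/\theta))\rfloor, \qquad
M=\min\{m-3,\lfloor T/(2n_0)\rfloor-1\},
\]
and let $e_0,\dots,e_{M+1}$ be distinct coordinate vectors of
$\R^{m-1}$. For $1\le j\le M+1$ and $n_0j\le i\le T$, let
$y_{j,i}=\kappa_je_j-r_j\xi_ie_0$. These vectors have norm at most $1$
and components in $[\lambda_{\min},\lambda_{\max}]$. For $j\le M$,
\begin{equation} \label{path}
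\begin{aligned}
y_{j,i+1}-y_{j,i}&=r_j\theta^ie_0 \quad (i<T),\\
b_j\equiv y_{j+1,n_0(j+1)}-y_{j,T}&=\kappa_{j+1}e_{j+1}-\kappa_je_j-\pi_je_0,
\end{aligned}
\end{equation}
where $\pi_j=r_{j+1}\xi_{n_0(j+1)}-r_j\xi_T$ satisfies
$3r_j\xi_T\le\pi_j\le\kappa_{j+1}$.

For $j\le M$, define
$Q_{j,i}(w,\alpha)=\alpha+\langle y_{j,i},w\rangle+r_j\|w\|^2/2$.
Consider the finite set of pairs
\[
U_{i'}=(\theta^{i'}e_0,0) \quad (1\le i'<T), \qquad
U'_l=(b_l/r_l,\alpha_l) \quad (1\le l\le M),
\]
where $\alpha_l$ is determined by $Q_{l,T}(U'_l)=-\pi_l\xi_T$. The
pairs are bounded independently of $m$ and $\delta$. We claim that the
minimum of $Q_{j,i}$ on this set is negative, and is attained at $U_i$
if $i<T$ and at $U'_j$ if $i=T$. First,
\[
Q_{j,i}(U_{i'})=\frac{r_j}{2}\left[(\theta^{i'}-\xi_i)^2-\xi_i^2\right]
\ge-\frac{r_j}{2}\xi_i^2.
\]
For $i<T$, this is smallest, and negative, at $i'=i$, because
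$\theta^i$ is the power of $\theta$ closest to $\xi_i$. Second,
$Q_{j,i}(U'_j)=\pi_j(\xi_i-2\xi_T)$ is positive for $i<T$ and at most
$-3r_j\xi_T^2$ for $i=T$. Third, for $l\ne j$ we have
$\langle y_{j,i},b_l\rangle\ge0$, and so
\begin{align*}
r_lQ_{j,i}(U'_l)&=-r_l\pi_l\xi_T+\langle y_{j,i}-y_{l,T},b_l\rangle
+(r_j/r_l-1)\|b_l\|^2/2\\
&\ge\kappa_l^2-2r_l\xi_T\pi_l-\|b_l\|^2/2\\
&\ge\kappa_l^2-\pi_l^2-(\kappa_l^2+\kappa_{l+1}^2+\pi_l^2)/2\;\ge\;0.
\end{align*}
This proves the claim.

Assign the pairs to the integers $1,\dots,S$. Choose smooth functions
$W:\R\to\R^{m-1}$ and $\varphi:\R\to\R$ as follows. Within distance
$1/3$ of the integer assigned to $(w,\alpha)$, let $W=w$ and
$\varphi\ge\alpha$, with equality at the integer. Elsewhere, let
$\varphi\ge1/\rho_1$. Using fixed cutoff functions, we can bound $W$,
$\varphi$, and their derivatives independently of $m$ and $\delta$.
Outside those neighborhoods, $Q_{j,i}(W(s),\varphi(s))>0$, since
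$\|y_{j,i}\|\le1$. On $[1,S]\times[-1,1]$, let
\[
f(s,t)=\varphi(s)-(\lambda_{\max}+\rho_1\theta^T)t, \qquad h(s,t)=(W(s),t).
\]
The subproblem with multiplier $(y_{j,i},\lambda_{\max})$ and penalty
parameter $r_j$ is separable. A global minimizer is given by the
integer $s$ assigned to the pair in the claim and by
$t=\theta^T\gamma^{1-j}$. Note that
$\delta\le\theta^{2T}<t\le\theta^T$.

Start with $\bar\lambda^1=(y_{1,n_0},\lambda_{\max})$. We verify by
induction that the run visits the indices $(j,i)$, with $j\le M$ and
$n_0j\le i\le T$, in lexicographic order. The multipliers follow this
order by~(\ref{path}), and projection keeps their last component equal
to $\lambda_{\max}$. For the penalty parameters, note that
$\|b_j\|/r_j\ge\kappa_j/r_j\ge\theta^{n_0j}$. At each iteration with
$i<T$, except the very first one, $\|W\|$ is at most $\theta$ times
its previous value and $t\le\|W\|$. So,
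$v_k\le2\theta v_{k-1}$ and~(\ref{test}) holds. At $i=T$, $\|W\|$ does
not decrease and $t$ does not change, so~(\ref{test}) fails.

At all these iterates, $\|h\|_\infty\ge t>\delta$ and the projected
gradient of $\Phi$ has norm at least $2t>\deltalow$. Therefore
$K>MT/2$.
\end{pro}

Adding identically zero constraints to the example of
Lemma~\ref{lemlow}, we obtain the lower bound $\Omega(B)$ for every
$d\ge1$. This completes the proof of the lower bounds in
Table~\ref{tab}.

\section{Conclusions} \label{concl}

The product of logarithms in the complexity bound of Birgin and
Mart\'{\i}nez accounts for the possibility of losing, at every increase
of the penalty parameter, the feasibility gained before. Arbitrary
local solvers can produce these losses, and monotone solvers can
produce them only while the penalty parameter is below $\delta^{-2}$.
With global solvers, the dimension of the multiplier space limits the
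total loss, and the unmodified penalty rule has logarithmic
complexity. One additional test gives logarithmic complexity for every
solver, together with an evaluation bound of the same order as the
bound for a single subproblem with penalty parameter $\rho_{\max}$.

Two questions remain open. Theorem~\ref{teoglobal} is sharp when $d$
is fixed and when $d$ is at least of order $A$. Between these regimes,
our upper and lower bounds differ by a factor of order at most
$\min\{d,\log\log(1/\delta)\}$. Also, Theorems~\ref{teolow1}
and~\ref{teolow2} use the freedom of the model algorithm to select
among local minimizers. We do not know whether a particular solver,
such as the active-set Newton method of~\cite{bm}, attains the bound
of Theorem~\ref{teomono}.

\end{document}
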